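# A SHORT CONVERGENCE PROOF FOR FIRST-ORDER SINGLE-LOOP STOCHASTIC MULTI-OBJECTIVE BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the $\widetilde{\mathcal O}(T^{-2/5})$ convergence theorem for `FOSMO`, a first-order single-loop method for stochastic multi-objective bilevel optimization. The existing proof follows two moving minimizers and six estimation errors through a nine-term Lyapunov function. We give a proof that needs no penalized minimizer, no proxy objective and no Lyapunov function. It rests on two facts: the lower-level search directions, together with the estimation error, bound the error of the upper-level direction, and these search directions contract by themselves. The algorithm, assumptions and schedules are unchanged. The result is slightly stronger than the original, since three of its four smallness conditions can be dropped.

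## 1 INTRODUCTION

Multi-objective bilevel optimization seeks a shared decision $x$ that balances several objectives, each evaluated at the solution of its own inner problem:

$$\min_{x\in\mathbb R^{d_x}}\ \boldsymbol\phi(x)=\big(\phi_1(x),\dots,\phi_m(x)\big),\qquad \phi_i(x)=f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g_i(x,y).\tag{P}$$

When $g_i$ is smooth and strongly convex in $y$, the implicit function theorem shows that $y_i^*$ has Jacobian $-M_i^\top$ and that

$$\nabla\phi_i(x)=\nabla_xf_i-M_i\nabla_yf_i,\qquad M_i=\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1},\tag{1}$$

with all derivatives taken at $(x,y_i^*(x))$. The `FOSMO` method of Anonymous (2027) approximates (1) using a growing penalty and recursive momentum. Its analysis takes nine lemmas, for two reasons. **a) Moving targets.** The lower-level iterates are compared with exact minimizers that drift with $x$ and with the penalty. This calls for sensitivity bounds, a penalized value function and intermediate aggregation weights. **b) Circular estimates.** Tracking errors and estimation errors feed each other. Closing the loop takes eight coupled recursions, eight Lyapunov weights and four smallness conditions.

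We avoid both difficulties by studying the search directions that the algorithm computes. Our contributions are the following.

- We bound the error of the upper-level direction directly at the iterates, in terms of the lower-level directions and one stacked estimation error (Lemma 1). This removes a).
- We show that the lower-level directions contract (Lemma 2). The estimation error enters this contraction multiplied by the momentum parameter, which is of lower order than the contraction rate. The feedback in b) therefore becomes negligible.
- We deduce Theorem 1 of Anonymous (2027) in full, with one smallness condition in place of four.

## 2 RELATED WORK

**First-Order Bilevel Optimization.** The closest predecessor of `FOSMO` is the single-objective method F³SA of Kwon et al. (2023), which has the same exponents and the same rate. Its analysis tracks the penalized minimizer, as do the analyses of Chen et al. (2025; 2026), who obtain sharper complexities for other single-objective algorithms. The Taylor cancellation in our Lemma 1 is the one behind Lemma 3.1 of Kwon et al. (2023). They use it at the penalized minimizer, and we use it at the iterates. Gradient residuals are also used to control hypergradient or tracking errors by Yang et al. (2021), Gu et al. (2026) and, in continuous time, Lee et al. (2026).

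**Multi-Objective Bilevel Optimization.** Smooth Tchebycheff scalarization was developed for gradient methods by Lin et al. (2024). The algorithm and theorem considered here are due to Anonymous (2027), whose proof is the only one we know. We keep two of its observations: function-value noise is mean-square Lipschitz, and the boundedness of the softmax weights handles a quadratic error in the function values.

**Recursive Gradient Estimators.** The estimator and its error recursion come from STORM (Cutkosky & Orabona, 2019). Nguyen et al. (2017) showed that the recursive direction of SARAH contracts under strong convexity, and Luo et al. (2020) used such directions in the inner loop of a minimax method. Lemma 2 adapts this contraction to a single loop with momentum and a growing penalty.

## 3 PRELIMINARIES

Let $\Delta_m$ be the probability simplex in $\mathbb R^m$. Fix preferences $w\in\Delta_m$, a reference point $r\in\mathbb R^m$ and a temperature $\tau>0$.

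**Definition 1** (Smooth Tchebycheff objective). *For $x\in\mathbb R^{d_x}$ and $\ell\in\mathbb R^m$, set*

$$\Phi(x)=\tau\log\sum_{i=1}^m e^{w_i(\phi_i(x)-r_i)/\tau},\qquad p_i(\ell)=\frac{e^{w_i(\ell_i-r_i)/\tau}}{\sum_je^{w_j(\ell_j-r_j)/\tau}}.$$

By the chain rule, $\nabla\Phi(x)=\sum_ip_i(\boldsymbol\phi(x))\,w_i\nabla\phi_i(x)$.

**Definition 2** ($\epsilon$-Pareto stationarity). *A point $x$ is $\epsilon$-Pareto stationary if some convex combination of $\nabla\phi_1(x),\dots,\nabla\phi_m(x)$ has squared norm at most $\epsilon$.*

## 4 ALGORITHM AND ANALYSIS

We first recall the method, then state the theorem and its two key lemmas. Complete proofs are in Appendices B and C.

### 4.1 ALGORITHM

For each $i$, `FOSMO` keeps two lower-level variables $y_i,z_i$ and estimates six quantities:

$$\begin{aligned}
q_{i,x}&=\nabla_xf_i(x,y_i)+\lambda\big(\nabla_xg_i(x,y_i)-\nabla_xg_i(x,z_i)\big),& F_i&=f_i(x,y_i),\\
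q_{i,y}&=\nabla_yf_i(x,y_i)+\lambda\nabla_yg_i(x,y_i),& G_{i,y}&=g_i(x,y_i),\\
q_{i,z}&=\nabla_yg_i(x,z_i),& G_{i,z}&=g_i(x,z_i).
\end{aligned}$$

Let $h^t(\zeta)$ be the sampled version of any one of them at $(x_t,y_i^t,z_i^t,\lambda_t)$. With a fresh sample $\zeta_{t+1}$, its estimator is updated by

$$\hat h^{t+1}=h^{t+1}(\zeta_{t+1})+(1-\alpha_{t+1})\big[\hat h^t-h^t(\zeta_{t+1})\big].\tag{2}$$

This defines $\hat h^t_{i,x},\hat h^t_{i,y},\hat h^t_{i,z},\hat F_i^t,\hat G^t_{i,y},\hat G^t_{i,z}$. The starting point is fixed. The initial estimators need only be square integrable, so one sample suffices.

**Algorithm 1** `FOSMO` (Anonymous, 2027). For $t=0,\dots,T-1$:

1. For each $i$, form the six estimators and $\hat L_i^t=\hat F_i^t+\lambda_t(\hat G_{i,y}^t-\hat G_{i,z}^t)$.
2. Set $d_t=\sum_ip_i(\hat L^t)\,w_i\hat h_{i,x}^t$.
3. Set $x_{t+1}=x_t-\xi\eta_td_t$, $\ y_i^{t+1}=y_i^t-\eta_t\hat h^t_{i,y}$ and $z_i^{t+1}=z_i^t-\beta_t\hat h^t_{i,z}$.

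### 4.2 MAIN RESULTS

The assumptions are those of Anonymous (2027), and hold for every $i$.

**Assumption 1** (Upper level). *$\nabla f_i$ is $l_{f,1}$-Lipschitz, $\|\nabla_yf_i\|\le l_{f,0}$, and $\|\nabla\phi_i\|\le C_\phi$.*

**Assumption 2** (Lower level). *$g_i$ is $C^2$ and $\mu_g$-strongly convex in $y$. Its gradient is $l_{g,1}$-Lipschitz and its Hessian is $l_{g,2}$-Lipschitz.*

**Assumption 3** (Samples). *The sample functions $f_i(\cdot;\zeta)$ and $g_i(\cdot;\zeta)$ have uniformly Lipschitz gradients. Their gradients are unbiased with variances at most $\delta_f^2$ and $\delta_g^2$. Their values are unbiased with variances at most $\nu_f^2$ and $\nu_g^2$.*

Given constants $\bar\eta,\bar\beta,\bar\alpha,\bar\lambda>0$ and $s_t=t+t_0$, the schedules are

$$\eta_t=\bar\eta s_t^{-3/5},\qquad\beta_t=\bar\beta s_t^{-2/5},\qquad\alpha_t=\bar\alpha s_t^{-4/5},\qquad\lambda_t=\bar\lambda s_t^{1/5}.$$

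Write $\Delta\lambda_t=\lambda_{t+1}-\lambda_t$ and

$$\sigma_t^2=\delta_f^2+\nu_f^2+\lambda_t^2(\delta_g^2+\nu_g^2),\qquad\Gamma=1+\frac{\bar\eta^2\bar\lambda^2}{\bar\beta^2}+\frac{\bar\eta^2\bar\lambda^2}{\bar\alpha}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\Phi\ge\Phi_{\inf}>-\infty$. There are $c,C>0$, depending only on $\tau$ and the constants in the assumptions, with the following property. If $\xi>0$ satisfies $\Gamma\xi^2\le c$ and $t_0$ is sufficiently large, then for all $T\ge1$,*

$$\sum_{t=0}^{T-1}\xi\eta_t\,\mathbb E\|\nabla\Phi(x_t)\|^2\le C\sum_{t=0}^{T-1}\frac{\xi\eta_t}{\lambda_t^2}+C\sum_{t=0}^{T-1}\xi\eta_t\alpha_t\sigma_t^2+K,$$

*where $K<\infty$ does not depend on $T$.*

This contains Theorem 1 of Anonymous (2027). That theorem requires $\xi$ and the three ratios $\bar\eta^2\bar\lambda^2/\bar\alpha$, $\bar\beta^2/\bar\alpha$ and $\bar\eta^2\bar\lambda^2/\bar\beta^2$ to be small. Once the ratios are at most $1$, our condition holds for every $\xi\le\sqrt{c/3}$. The bound stated there is ours plus multiples of the nonnegative sums $\sum_t\xi\eta_t\alpha_t^{-1}(\Delta\lambda_t)^2\delta_g^2$ and $\sum_t\xi(\Delta\lambda_t)^2\eta_t^{-1}\lambda_t^{-4}$. Its rate and complexity statements follow as well.

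**Corollary 1.** *In the setting of Theorem 1, an independent uniform index $R\in\{0,\dots,T-1\}$ satisfies $\mathbb E\|\nabla\Phi(x_R)\|^2=\mathcal O((1+\log T)T^{-2/5})$. If $\min_iw_i\ge c_w/m$ for a constant $c_w>0$, then $\widetilde{\mathcal O}(m^6\epsilon^{-5/2})$ oracle calls give $\epsilon$-Pareto stationarity in expectation.*

**Proof Outline.** For each objective, stack the exact quantities and their estimators, writing $u_i=(x,y_i,z_i)$:

$$\begin{aligned}
Q_{i,\lambda}(u_i)&=\big(q_{i,x},\ q_{i,y},\ F_i,\ \lambda q_{i,z},\ \lambda(G_{i,y}-G_{i,z})\big),\\
\hat Q_{i,t}&=\big(\hat h^t_{i,x},\ \hat h^t_{i,y},\ \hat F^t_i,\ \lambda_t\hat h^t_{i,z},\ \lambda_t(\hat G^t_{i,y}-\hat G^t_{i,z})\big).
\end{aligned}$$

The estimation error is $e_{i,t}=\hat Q_{i,t}-Q_{i,\lambda_t}(u_{i,t})$. The lower-level directions are the blocks $v^y_{i,t}=\hat h^t_{i,y}$ and $v^z_{i,t}=\lambda_t\hat h^t_{i,z}$. Set

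$$Z_{i,t}=\|e_{i,t}\|^2+\|v^y_{i,t}\|^2+\|v^z_{i,t}\|^2,\qquad b_t=\lambda_t^{-2}+\alpha_t\sigma_t^2,\qquad S[a]=\sum_{t=0}^{T-1}\eta_t\,\mathbb Ea_t .$$

The first lemma is deterministic. It says that $Z$ controls the error in the upper-level direction.

**Lemma 1.** *Under Assumptions 1 and 2, $\nabla\Phi$ is $C$-Lipschitz, and whenever $\lambda_t\ge1$,*

$$\|d_t-\nabla\Phi(x_t)\|^2\le C\Big(\lambda_t^{-2}+\sum_iw_iZ_{i,t}\Big).$$

The second says that $Z$ is controlled by the speed of $x$.

**Lemma 2.** *Under Assumptions 1–3, for sufficiently large $t_0$ and all $i$ and $T$,*

$$S[Z_i]\le C\,\Gamma\xi^2S[\|d\|^2]+C\,S[b]+K_i<\infty,$$

*where $K_i$ does not depend on $T$.*

The usual descent inequality has a spare term $\frac12S[\|d\|^2]$, which absorbs the first term on the right when $\Gamma\xi^2$ is small.

## 5 CONCLUSION

The convergence theorem for `FOSMO` follows from one error bound, one estimator recursion and one contraction. Working with search directions removes the penalized minimizers from the analysis. It also shows that any positive prefactors in the four schedules are admissible, provided $\xi$ is small and $t_0$ is large.

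## REFERENCES

Anonymous. A fully first-order single-loop algorithm for stochastic multi-objective bilevel optimization. Under review at ICLR, 2027.

Lesi Chen, Yaohua Ma, and Jingzhao Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 26:1–56, 2025.

Xingyu Chen, Ming Yang, Quanqi Hu, and Tianbao Yang. A single-loop, constant-batch first-order penalty method for stochastic bilevel optimization. arXiv:2610.07290, 2026.

Ashok Cutkosky and Francesco Orabona. Momentum-based variance reduction in non-convex SGD. In *NeurIPS*, 2019.

Saeed Ghadimi and Mengdi Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Zhihao Gu, Qilong Wu, and Junchi Yang. SGHA: A single-loop fully first-order algorithm for nonconvex-strongly-convex bilevel optimization. arXiv:2608.23211, 2026.

Jeongyeol Kwon, Dohyun Kwon, Stephen Wright, and Robert Nowak. A fully first-order method for stochastic bilevel optimization. In *ICML*, 2023.

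Hyunwoo Lee, Jeongyeol Kwon, and Dohyun Kwon. Continuous-time analysis for minimax and bilevel problems. arXiv:2605.20898, 2026.

Xi Lin, Xiaoyuan Zhang, Zhiyuan Yang, Fei Liu, Zhenkun Wang, and Qingfu Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. arXiv:2402.19078, 2024.

Luo Luo, Haishan Ye, Zhichao Huang, and Tong Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. In *NeurIPS*, 2020.

Lam M. Nguyen, Jie Liu, Katya Scheinberg, and Martin Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

Junjie Yang, Kaiyi Ji, and Yingbin Liang. Provably faster algorithms for bilevel optimization. In *NeurIPS*, 2021.

## A NOTATIONS

The following symbols may change from line to line.

- $C$ depends only on $\tau$ and the constants in Assumptions 1–3.
- $o(1)$ is a deterministic quantity that tends to $0$ as $t_0\to\infty$ with $\bar\eta,\bar\beta,\bar\alpha,\bar\lambda$ fixed, uniformly in $t,T,i,m$.
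- $K_i$ is $\mathbb EZ_{i,0}$ times a factor independent of $T,i,m$.

We write $\mathbb E_t$ for expectation conditional on everything before $\zeta_{t+1}$ is drawn. This history determines $\hat Q_{i,t}$ and $u_{i,t+1}$. We omit the index $i$ when it is fixed.

The ratios $\kappa=\eta_t^2\lambda_t^2/\alpha_t$ and $\theta_z=\beta_t/(\eta_t\lambda_t)$ do not depend on $t$ or $t_0$. With $\theta_y=1$,

$$u_{t+1}=u_t-\eta_t\,(\xi d_t,\ \theta_yv_t^y,\ \theta_zv_t^z),\qquad\Gamma=\theta_y^{-2}+\theta_z^{-2}+\kappa.\tag{3}$$

For large $t_0$ we have $\alpha_t\le1$, $\ \lambda_t\ge\max\{1,2l_{f,1}/\mu_g\}$, and

$$\alpha_{t+1}=(1-o(1))\,\alpha_t\le\alpha_t,\qquad0\le\Delta\lambda_t/\lambda_t\le1/s_t=o(1)\,\alpha_t.\tag{4}$$

## B MAIN THEORETICAL PROOF

### B.1 AUXILIARY LEMMA

The proof of Lemma 2 uses the following form of summation by parts.

**Lemma 3.** *Let $\rho_t=\bar\rho s_t^{-k}$ with $0\le k<1$ and $\bar\rho\,t_0^{1-k}\ge2$. If nonnegative numbers satisfy $a_{t+1}\le(1-\rho_t)a_t+\rho_tc_t$, then $S[a]\le2S[c]+2(\eta_0/\rho_0)a_0$.*

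### B.2 PROOF OF THEOREM 1

*Proof.* Let $L_\Phi$ be the Lipschitz constant of $\nabla\Phi$, and take $t_0$ so large that $L_\Phi\xi\eta_t\le\frac12$. Smoothness and the identity $2\langle a,a'\rangle=\|a\|^2+\|a'\|^2-\|a-a'\|^2$ give

$$\eta_t\|\nabla\Phi(x_t)\|^2+\frac{\eta_t}2\|d_t\|^2\le\frac2\xi\big(\Phi(x_t)-\Phi(x_{t+1})\big)+\eta_t\|d_t-\nabla\Phi(x_t)\|^2.$$

Sum over $t<T$, take expectations, and apply Lemmas 1 and 2. For some constant $C_1$ of the same kind as $C$,

$$S[\|\nabla\Phi\|^2]+\tfrac12S[\|d\|^2]\le\frac2\xi\big(\Phi(x_0)-\Phi_{\inf}\big)+C_1\Gamma\xi^2S[\|d\|^2]+C\,S[b]+\sum_iw_iK_i.$$

Put $c=1/(2C_1)$. Since $\Gamma\xi^2\le c$ and $S[\|d\|^2]$ is finite, both terms containing it can be dropped. Multiplying by $\xi$ proves the theorem with $K=2(\Phi(x_0)-\Phi_{\inf})+\xi\sum_iw_iK_i$. □

### B.3 PROOF OF COROLLARY 1

*Proof.* The deduction is that of Anonymous (2027). We have $\eta_tb_t=\mathcal O(1/s_t)$, so the bound in Theorem 1 is $\mathcal O(1+\log T)$. Its left side is at least $\xi T\eta_{T-1}\mathbb E\|\nabla\Phi(x_R)\|^2$, which gives the rate. As in that paper, the initial gap and the weighted initial errors count as constants. Nothing else in the bound depends on $m$.

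Dividing $\nabla\Phi$ by $\sum_ip_iw_i\ge c_w/m$ gives a convex combination of the $\nabla\phi_i$. Its expected squared norm at $x_R$ is $\widetilde{\mathcal O}(m^2T^{-2/5})$. Hence $\widetilde{\mathcal O}(m^5\epsilon^{-5/2})$ iterations suffice, each with $\mathcal O(m)$ oracle calls. □

## C PROOFS OF THE LEMMAS

### C.1 PROOF OF LEMMA 1

*Proof.* **Aggregation and smoothness.** The vector $\partial p/\partial\ell_j$ has $1$-norm $2p_j(1-p_j)w_j/\tau\le w_j/\tau$, and $p$ takes values in $\Delta_m$. Since $\|\nabla\phi_i\|\le C_\phi$, any numbers $\ell_i$ and vectors $h_i$ therefore satisfy

$$\Big\|\sum_ip_i(\ell)w_ih_i-\nabla\Phi(x)\Big\|\le\sum_iw_i\|h_i-\nabla\phi_i(x)\|+C\min\Big\{1,\sum_iw_i|\ell_i-\phi_i(x)|\Big\}.\tag{5}$$

Next, $\|M_i\|\le l_{g,1}/\mu_g$, so $y_i^*$ is $C$-Lipschitz. Thus $M_i$ and $\nabla_yf_i(x,y_i^*(x))$ are bounded and $C$-Lipschitz in $x$. By (1), $\nabla\phi_i$ is $C$-Lipschitz, as in Ghadimi & Wang (2018). Taking $\ell_i=\phi_i(x')$ and $h_i=\nabla\phi_i(x')$ in (5) shows that $\nabla\Phi$ is $C$-Lipschitz.

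**One objective.** Fix $i$ and $t$ and omit both. Put

$$y^*=y^*(x),\qquad D=\|y-y^*\|+\|z-y^*\|,\qquad N=\|q_y\|+\lambda\|q_z\|\le C\sqrt Z.$$

Strong convexity gives $\lambda\mu_gD\le\lambda\|\nabla_yg(x,y)\|+\lambda\|q_z\|\le N+l_{f,0}$. Hence

$$D\le C(1+N)/\lambda.\tag{6}$$

Let $P=[\,I,\,-M\,]$ with $M$ as in (1), and let $\psi=P\nabla g(x,\cdot)$. Since $\nabla\phi(x)=P\nabla f(x,y^*)$, the definitions of $q_x,q_y,q_z$ give the identity

$$q_x-\nabla\phi(x)=M(q_y-\lambda q_z)+P\big(\nabla f(x,y)-\nabla f(x,y^*)\big)+\lambda\big(\psi(y)-\psi(z)\big).$$

The Jacobian $\nabla^2_{xy}g-M\nabla^2_{yy}g$ of $\psi$ is bounded, Lipschitz, and zero at $y^*$. So $\|\psi(y)-\psi(z)\|\le C\min\{D,D^2\}$. By (6), we have $\lambda D^2\le C/\lambda$ if $N\le1$, and $\lambda D\le CN$ if $N>1$. In both cases,

$$\|q_x-\nabla\phi(x)\|\le C(\lambda^{-1}+N).$$

For the values, $G_y$ and $G_z$ both lie between $g(x,y^*)$ and $g(x,y^*)+l_{g,1}D^2/2$. By (6) again,

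$$|F+\lambda(G_y-G_z)-\phi(x)|\le l_{f,0}D+\tfrac12l_{g,1}\lambda D^2\le C(\lambda^{-1}+N^2).$$

**All objectives.** Adding the estimation errors, which satisfy $\|e_i\|\le\sqrt{Z_i}$, gives

$$\|\hat h_{i,x}-\nabla\phi_i(x)\|\le C\big(\lambda^{-1}+\sqrt{Z_i}\big),\qquad|\hat L_i-\phi_i(x)|\le C\big(\lambda^{-1}+\sqrt{Z_i}+Z_i\big).$$

Let $a=(\sum_iw_iZ_i)^{1/2}$. By (5) and Jensen's inequality,

$$\|d-\nabla\Phi(x)\|\le C(\lambda^{-1}+a)+C\min\{1,\lambda^{-1}+a+a^2\}\le C(\lambda^{-1}+a),$$

where the last step uses $\min\{1,a^2\}\le a$. □

### C.2 PROOF OF LEMMA 2

*Proof.* Fix $i$ and omit it.

**The estimation error.** Multiply the recursions (2) for $\hat h_z$ and $\hat G_y-\hat G_z$ by $\lambda_{t+1}$, and stack them with the others. With $\zeta=\zeta_{t+1}$,

$$\hat Q_{t+1}=Q_{\lambda_{t+1}}(u_{t+1};\zeta)+(I-A_t)\big[\hat Q_t-Q_{\lambda_t}(u_t;\zeta)\big].$$

The diagonal matrix $I-A_t$ equals $1-\alpha_{t+1}$ on the first three blocks and $(1-\alpha_{t+1})\lambda_{t+1}/\lambda_t$ on the last two. By (4), the diagonal entries of $A_t$ lie in $[\alpha_t/2,\alpha_t]$ for large $t_0$.

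Split the sampling noise into the contributions of $f$ and $g$, as $\varepsilon_\lambda(u)=Q_\lambda(u;\zeta)-Q_\lambda(u)=\varepsilon^f(u)+\lambda\varepsilon^g(u)$. Then

$$e_{t+1}=(I-A_t)e_t+n_t,\qquad n_t=\big[\varepsilon_{\lambda_{t+1}}(u_{t+1})-\varepsilon_{\lambda_{t+1}}(u_t)\big]+\Delta\lambda_t\,\varepsilon^g(u_t)+A_t\varepsilon_{\lambda_t}(u_t),\tag{7}$$

and $\mathbb E_tn_t=0$.

Both $\varepsilon^f$ and $\varepsilon^g$ are $C$-Lipschitz in mean square. For the gradient blocks, this is smoothness of the samples. For the value blocks, integrate the gradient noise along a segment, using that its second moment is at most $\delta_f^2$ or $\delta_g^2$. Since $\Delta\lambda_t\le\alpha_t\lambda_t$, the last two terms of $n_t$ have second moment at most $C\alpha_t^2\sigma_t^2$. By (3),

$$\mathbb E_t\|n_t\|^2\le C\lambda_t^2\|u_{t+1}-u_t\|^2+C\alpha_t^2\sigma_t^2\le C\alpha_t(\kappa W_t+b_t),\tag{8}$$

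where $W_t=\xi^2\|d_t\|^2+\theta_y^2\|v^y_t\|^2+\theta_z^2\|v_t^z\|^2$. Consequently,

$$\mathbb E_t\|e_{t+1}\|^2\le(1-\alpha_t/2)\|e_t\|^2+C\alpha_t(\kappa W_t+b_t).\tag{9}$$

**The directions contract.** We treat $(v,\theta)=(v^y,\theta_y)$. The same argument covers $(v^z,\theta_z)$ on replacing $y_t$ by $z_t$ and $f$ by $0$. Put

$$H=\nabla_yf+\lambda_{t+1}\nabla_yg,\qquad\rho_t=\mu_g\theta\eta_t\lambda_t/8,\qquad J_t=H(x_t,y_{t+1})-H(x_t,y_t).$$

The map $H$ is $C\lambda_t$-Lipschitz, and it is $(\mu_g\lambda_t/2)$-strongly monotone in $y$. Since $y_{t+1}-y_t=-\theta\eta_tv_t$, we get $\langle J_t,v_t\rangle\le-4\rho_t\|v_t\|^2$ and $\|J_t\|\le C\rho_t\|v_t\|$. As $\rho_t=o(1)$,

$$\|v_t+J_t\|^2\le(1-8\rho_t+C\rho_t^2)\|v_t\|^2\le(1-2\rho_t)^2\|v_t\|^2.$$

The vector $v_{t+1}$ estimates $H(x_{t+1},y_{t+1})$, and $v_t$ estimates $H(x_t,y_t)-\Delta\lambda_t\nabla_yg(x_t,y_t)$. Writing $(\cdot)_v$ for the corresponding block, (7) yields

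$$\mathbb E_tv_{t+1}=(v_t+J_t)+\big[H(x_{t+1},y_{t+1})-H(x_t,y_{t+1})\big]+\Delta\lambda_t\nabla_yg(x_t,y_t)-(A_te_t)_v .$$

The bracket has norm at most $C\lambda_t\xi\eta_t\|d_t\|\le C\rho_t\theta^{-1}\xi\|d_t\|$. The third term has norm at most $\alpha_t\lambda_t\|\nabla_yg(x_t,y_t)\|\le\alpha_t(\|v_t\|+\|e_t\|+l_{f,0})$. The last has norm at most $\alpha_t\|e_t\|$.

The key point is that $\alpha_t$ is negligible against $\rho_t$: the schedules give $\alpha_t/\rho_t=o(1)\,\lambda_t^{-1}$. Therefore

$$\|\mathbb E_tv_{t+1}\|\le(1-\rho_t)\|v_t\|+\rho_t\Big[C\theta^{-1}\xi\|d_t\|+o(1)\big(\|e_t\|+\lambda_t^{-1}\big)\Big].$$

Square this using convexity, and add the conditional variance of $v_{t+1}$. By (8), that variance is at most $\mathbb E_t\|n_t\|^2\le o(1)\,\rho_t(\xi^2\|d_t\|^2+Z_t+b_t)$. For large $t_0$ we obtain

$$\mathbb E_t\|v_{t+1}\|^2\le(1-\rho_t)\|v_t\|^2+\rho_t\Big[C\theta^{-2}\xi^2\|d_t\|^2+o(1)(Z_t+b_t)\Big].\tag{10}$$

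**Summation.** All expectations are finite by induction. If every $\mathbb EZ_{i,t}$ is finite, then so is $\mathbb E\|d_t\|^2$, by Lemma 1 and $\|\nabla\Phi\|\le C_\phi$. Then (9) and (10) show that every $\mathbb EZ_{i,t+1}$ is finite.

Let $X=\xi^2S[\|d\|^2]$. Taking expectations in (10) and applying Lemma 3 gives, for each of the two directions,

$$S[\|v\|^2]\le C\theta^{-2}X+o(1)\,S[Z+b]+K_i.$$

In particular, $S[W]\le CX+o(1)\,S[Z+b]+K_i$. Applying Lemma 3 to (9) in the same way gives

$$S[\|e\|^2]\le C\kappa X+C\,S[b]+o(1)\,S[Z+b]+K_i.$$

By (3), the bounds for $v^y$, $v^z$ and $e$ add up to

$$S[Z]\le C\,\Gamma X+C\,S[b]+o(1)\,S[Z+b]+K_i.$$

For large $t_0$ the factor $o(1)$ is at most $\frac12$, and rearranging proves the lemma. □

### C.3 PROOF OF LEMMA 3

*Proof.* Let $\pi_t=\eta_t/\rho_t$. The hypothesis reads $\eta_ta_t\le\pi_t(a_t-a_{t+1})+\eta_tc_t$. The sequence $\pi_t/s_t$ decreases and $s_t\rho_t\ge2$, so $\pi_t-\pi_{t-1}\le\pi_t/s_t\le\eta_t/2$. Summing by parts,

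$$S[a]\le\pi_0a_0+\sum_{t=1}^{T-1}(\pi_t-\pi_{t-1})a_t+S[c]\le\pi_0a_0+\tfrac12S[a]+S[c],$$

which is the claim. □
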